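# On the Instance-wise Complexity of Best Arm Retention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Best Arm Retention (BAR), a player samples $n$ stochastic arms and must keep $m$ of them without losing the best one. Chen, He and Zhang determined the worst-case PAC sample complexity of BAR and asked for instance-dependent bounds. We answer this question for Gaussian arms, for every $m$, in both the exact and the PAC setting.

- We give an explicit formula for the optimal sample complexity of every instance. It is tight up to universal constant factors in the cost and in the error probability $\delta$. No change of $\delta$ is needed when $\delta\le c/m$.
- For $m=1$, the formula reduces to the recently proved gap-entropy theorem and extends it to $(\varepsilon,\delta)$-PAC identification. For general $m$, it has further terms that are not determined by the orders of magnitude of the gaps.
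- We give one algorithm that attains the formula on all instances up to a factor $\log(m+1)$ and an iterated logarithm. We prove that the factor $\log m$ is necessary.

## 1 Introduction

Pure exploration in multi-armed bandits asks how many samples are needed to reach a reliable conclusion about $n$ unknown distributions. Its basic task is *Best Arm Identification* (BAI). Often a shortlist is enough. For example, a streaming algorithm with room for $m$ arms only has to avoid discarding the best one [AW22, HYZ25]. This task is *Best Arm Retention* (BAR), and BAI is the case $m=1$.

Chen, He and Zhang [CHZ25] proved that retaining an $\varepsilon$-optimal arm with probability $1-\delta$ takes $\Theta\big(\frac{n-m}{\varepsilon^2}\log\frac{n-m}{n\delta}\big)$ samples in the worst case, when $\delta$ is a constant factor below $\frac{n-m}{n}$. They left the instance-dependent problem open. Already for $m=1$ and $\varepsilon=0$, its tight form was the gap-entropy conjecture of Chen and Li [CL16], which was settled in 2026 [AKL26, YZZ26]. We treat all $m$ and $\varepsilon$.

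We use the benchmark of [CL16]. Rewards are Gaussian with variance one, and $\varepsilon\in[0,1]$. A mean vector $\mu\in[0,1]^n$ is *admissible* if $\varepsilon>0$ or its best arm is unique. Let $L(\delta)$ be the infimum of the expected number of samples on a uniformly random ordering of $\mu$, over all algorithms that are $(\varepsilon,\delta)$-correct on every instance. Section 2.3 has the formal definition.

Sort the means as $\mu_1\ge\dots\ge\mu_n$ and put $g_i=\mu_1-\mu_i+\varepsilon$. The *scale* $r(i)$ of arm $i$ is the integer with $4^{r(i)}\le g_i^{-2}<4^{r(i)+1}$. For an integer $k\ge0$, call the arms $i>m+k$ the *tail*. Let $H$ be the sum of $g_i^{-2}$ over the tail, and let $H_r$ be the part of this sum from scale $r$. Define
$$
\Psi_\delta(k)=\sum_r H_r\log\frac{H}{\delta H_r}\;+\;\max_{i>m+k}\frac{m}{g_i^2}\log\frac{e(i-m)}{k+1},
$$
with $\Psi_\delta(k)=0$ if the tail is empty. Put $F_\delta(k)=0$ if $k\le\delta m$, and otherwise
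$$
F_\delta(k)=\min_{1\le a\le b\le m}\ \frac{\frac ma+\frac{km}{m-b+1}+k\log\frac{k}{\delta m}}{(\mu_a-\mu_b+\varepsilon)^2},
$$
where a zero denominator gives $+\infty$. Finally, let
$$
\Phi(\delta)=\min_{0\le k\le\min\{m,\,n-m\}}\big(\Psi_\delta(k)+F_\delta(k)\big).
$$

**Theorem 1.** *There are universal constants $C$ and $\delta_0\le 1/(2C)$ such that for all $1\le m<n$, $\varepsilon\in[0,1]$, $0<\delta\le\delta_0$ and admissible $\mu$,*
$$
\tfrac1C\,\Phi(C\delta)\ \le\ L(\delta)\ \le\ C\,\Phi(\delta/16).
$$

The formula describes a plan with two phases. First, a *sweep* removes the tail. The first term of $\Psi_\delta$ pays for certifying that these arms can go, and the second pays for locating all but about $k$ of them.

About $k$ more arms must then be dropped. If $k\le\delta m$, they can be chosen at random. Otherwise the player finds a *witness* among the top $a$ arms, finds $k$ *victims* of rank at least $b$, and checks each victim against the witness. These three steps give the three terms of $F_\delta$. The witness need not be the best arm, and the victims need not be the worst arms.

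Theorem 1 rescales $\delta$ because $L$ can change by an unbounded factor when random dropping becomes allowed. This does not happen for small $\delta$.

**Corollary 2.** *There is a universal $c>0$ such that $L(\delta)=\Theta(\Phi(\delta))$ whenever $\delta\le c/m$. In particular, for $m=1$, $\varepsilon\in[0,1]$ and $\delta\le c$,*
$$
L(\delta)=\Theta\Big(\sum_r H_r\log\frac{H}{\delta H_r}\Big),
$$
*where $H$ and $H_r$ are taken over the arms $2,\dots,n$.*

The case $m=1$, $\varepsilon=0$ is the gap-entropy theorem. As in that theorem, the algorithm attaining $L(\delta)$ may be tuned to the instance, although it must be correct on all instances. The next two results determine the cost of removing the tuning, up to an iterated logarithm.

**Theorem 3.** *For $\delta\le\delta_0$ there is an $(\varepsilon,\delta)$-correct algorithm, given only $n,m,\varepsilon,\delta$, whose expected number of samples on every admissible instance is*
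$$
O\big(\Phi\cdot\log(m+1)\cdot\log\log(\Phi+16)\big),\qquad\text{where }\Phi=\Phi(\delta/16).
$$

**Theorem 4.** *Let $m$ be large, $n=m+1$, $\varepsilon=0$ and $\delta=\frac1{100m}$. For every correct algorithm there is an admissible instance with $\Phi(\delta/16)=O(m)$, and hence $L(\delta)=O(m)$, on which the algorithm takes $\Omega(m\log m)$ samples in expectation under a random ordering.*

### Related Work

Selecting a subset of fixed size that contains the best population is a classical statistical problem [DS68]. It reappeared in streaming bandits [AW22, HYZ25], and [CHZ25] gave its worst-case theory. The framework of Degenne and Koolen [DK19] covers problems with several correct answers as $\delta\to0$. In that limit only the coefficient of $\log\frac1\delta$ survives, so the search and entropy terms of $\Phi$ are not visible.

For BAI, instance-dependent bounds were developed in [MT04, EMM06, KKS13, JMNB14, CLQ17a]. The gap-entropy conjecture was proved by Aronow, Kallus and Lopatto [AKL26] and by Yao, Zhao and Zhou [YZZ26]. We claim no novelty for $m=1$, $\varepsilon=0$. In that case [YZZ26] also gives an untuned algorithm whose overhead is only an additive two-arm term, which is better than Theorem 3. Some iterated-logarithm overhead is unavoidable even for two arms [Far64].

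The second term of $\Psi_\delta$ resembles the lower bounds for finding all top $m$ arms [CLQ17b, SJR17]. Search costs such as $m/a$ arise when looking for one good arm [KJ20, LC26].

Several of our tools have precedents:

- Eliminating arms against a reference found by median elimination is from [KKS13].
- Allocating error probability in proportion to work, under a guessed budget, is from [CLQ17a].
- Our test with growing samples and relaxing thresholds follows the biased-coin method of [GM16].
- Summing probabilities over ranges of sample counts goes back to [Far64, CLQ17a].
- Truncated swaps of two arms are used in [SJR17].

The main new step is Lemma 14, which extracts a cheap witness and cheap victims from any algorithm that drops good arms.

## 2 Notation and Preliminaries

Write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Logarithms are natural. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

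**Fact 1.**

(a) If $\omega_r\ge0$ and $\sum_r\omega_r\le1$, then $\sum_rH_r\log\frac1{\omega_r}\ge\sum_rH_r\log\frac H{H_r}$.

(b) Let $\pi_r\ge0$ for $r\in\mathbb Z$, with $0<\sum_r\pi_r\le1$. Its *smoothing* $\omega_r=\frac13\sum_s\pi_s2^{-|r-s|}$ satisfies $\sum_r\omega_r\le1$ and $\omega_{r+1}\le2\omega_r$.

**Fact 2.** For $x\ge0$, we have $\sum_{j\ge1}\min\{1,x/j\}^2\le2x$ and $\sum_{s\ge0}4^s\min\{1,x/4^s\}^2\le3x$.

Fact 1(a) is the log sum inequality. The other claims follow by summing geometric series or comparing with an integral.

### 2.1 Multi-Armed Bandits

An instance is a vector $\nu\in\mathbb R^n$. Each pull of arm $i$ returns an independent $N(\nu_i,1)$ reward. Let $T_i$ be the total number of pulls of arm $i$.

**Lemma 5** ([KCG16], Lemma 1). *Consider an algorithm with a bounded number of pulls, and an event of its run with probability $x$ under $\nu$ and $y$ under $\nu'$. Then $\frac12\sum_i\mathbb E_\nu[T_i](\nu_i-\nu_i')^2$ is at least the KL divergence of $\mathrm{Ber}(x)$ from $\mathrm{Ber}(y)$. In particular, it is at least $x\log\frac{x}{ey}$.*

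### 2.2 Best Arm Identification

**Proposition 6** ([EMM06], Theorem 10). *Given $s$ arms and $\gamma\in(0,1]$, median elimination uses $O(s/\gamma^2)$ samples. With probability at least $0.999$, it returns an arm whose mean is within $\gamma/8$ of the largest of the $s$ means.*

Its proof uses only Hoeffding's inequality, so it holds for Gaussian arms after adjusting constants.

### 2.3 Best Arm Retention

An algorithm *errs* on $\nu$ if it outputs $m$ arms whose means are all less than $\max_i\nu_i-\varepsilon$. It is *$(\varepsilon,\delta)$-correct* if it errs with probability at most $\delta$ on every $\nu\in\mathbb R^n$, and almost surely outputs $m$ arms on every admissible instance.

The quantity $L(\delta)$ is the infimum of $\mathbb E\sum_iT_i$ over such algorithms, averaged over the $n!$ orderings of $\mu$. We number arms by their rank in $\mu$ only for the analysis.

## 3 The Sample Complexity of an Instance

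We first give an algorithm whose tuning consists of two numbers per trial. We then match each term of its cost by a lower bound.

### 3.1 Upper Bound

#### 3.1.1 A Test That Is Cheap Unless It Accepts

Let $\gamma\in(0,1]$ and $\eta\le10^{-3}$. The procedure $\mathrm{Test}(\gamma,\eta)$ reads independent $N(z,1)$ observations, and we call $z$ the *signal*. It has stages $s=1,2,\dots$, up to the first $s$ with $8^s\ge\log\frac1\eta$. Stage $s$ takes $\lceil64\cdot8^s/\gamma^2\rceil$ fresh observations and rejects if their average is below $\gamma(\frac12+2^{-s-1})$. The test accepts if no stage rejects.

**Lemma 7.** *If $z\le\gamma/4$, the test accepts with probability at most $\eta$. If $z\ge\gamma$, it rejects with probability at most $e^{-10z^2/\gamma^2}$. For every $z$, its expected number of observations is*
$$
\lesssim\gamma^{-2}\big(1+\Pr[\text{accept}]\log\tfrac1\eta\big).
$$

*Proof.* The first claim is the Gaussian tail bound at the last stage. If $z\ge\gamma$, every threshold is at least $z/4$ below $z$. The rejection probability is then at most $\sum_s\exp(-2\cdot8^sz^2/\gamma^2)\le e^{-10z^2/\gamma^2}$.

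Call stage $s$ *easy* if $z\ge\gamma(\frac12+3\cdot2^{-s-2})$. Every stage after an easy one is easy, and an easy stage $s$ rejects with probability at most $\exp(-2^{s+1})$. Hence an easy stage is reached with probability at most $2\Pr[\text{accept}]$. All stages together cost $O(\gamma^{-2}\log\frac1\eta)$.

If a stage $s\ge2$ is not easy, then $z$ is at least $\gamma2^{-s-2}$ below the previous threshold. That stage is therefore reached with probability at most $\exp(-2^s/4)$. Since $\sum_s8^s\exp(-2^s/4)<\infty$, the stages that are not easy cost $O(\gamma^{-2})$ in expectation. ∎

#### 3.1.2 Dropping Arms Against a Witness

> **Algorithm 1: $\mathrm{Prune}(S,\gamma,\alpha,Q,\eta)$**
>
> *Input:* more than $m$ arms $S$, accuracy $\gamma\le1$, tolerance $\alpha\ge0$, an integer $Q\ge1$, and $\eta\le10^{-3}$.
>
> 1. Draw $\min\{Q,|S|\}$ distinct *candidates* uniformly from $S$. Apply Proposition 6 to them, and call the result the *witness* $w$.
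> 2. Let $y$ be the average of $\lceil128\gamma^{-2}\log\frac2\eta\rceil$ fresh rewards of $w$.
> 3. Put $S\setminus\{w\}$ in a fresh uniformly random order and cycle through it. On the $j$-th visit to an arm, run $\mathrm{Test}(\gamma,\eta2^{-j})$ on the observations $y+\alpha-(\text{reward})$. Drop the arm from $S$ if the test accepts. Stop after $Q$ tests or when $|S|=m$.

Arm $i$ has signal $y+\alpha-\mu_i$. A call is *good* if $w$ is within $\gamma/8$ of the best candidate and $|y-\mu_w|\le\gamma/8$. This has probability at least $0.998$. A call is *harmful* if it lowers the largest mean in $S$ by more than $\alpha$.

**Lemma 8.** *The following hold on every instance.*

*(a) For a fixed arm $i$, the probability that $i$ is dropped and $\mu_i\ge\mu_w+\alpha-\gamma/8$ is at most $2\eta\min\{1,Q/m\}$. The same bound holds for the probability that the call is harmful.*

*(b) For $m\le N<|S|$, the expected number of samples until the call ends or $N$ arms remain is $\lesssim\gamma^{-2}\big(Q+(|S|-N)\log\frac1\eta\big)$.*

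*Proof.* (a) Given $w$ and $y$, arm $i$ is visited with probability at most $\min\{1,Q/m\}$. The estimate $y$ is off by more than $\gamma/8$ with probability at most $\eta$. Otherwise, an arm satisfying the stated inequality has signal at most $\gamma/4$. Once visited, it is dropped with probability at most $\sum_j\eta2^{-j}\le\eta$. The witness is never dropped, so applying this to the top arm of $S$ gives the second claim.

(b) Sum the bound of Lemma 7 over the tests. At most $|S|-N$ of them accept. An arm dropped on its $j$-th visit has been tested $j$ times, so the extra terms $j\log 2$ sum to at most $Q$. Steps 1 and 2 fit within the bound. ∎

#### 3.1.3 The Algorithm

Fix $\delta\le10^{-3}$. If $n\le(1+\delta)m$, then $\Phi(\delta)=0$ and we output $m$ random arms without sampling. We therefore assume $n>(1+\delta)m$, which implies $\Phi(\delta)\ge1/4$.

Let $C_0=10^4$ and $C_1=6400\,C_0$. Let $C_2$ and $C_3$ be sufficiently large universal constants.

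> **Algorithm 2: $\mathrm{Trial}(B,Q,\theta)$**
>
> *Input:* a budget $B$, an integer $1\le Q\le B$, and $0<\theta\le\delta$.
>
> 1. Let $S=[n]$, and let $R$ be the largest integer with $4^Rm\le B/C_1$. Put $\alpha_R=\varepsilon/8$. For $r<R$, put $\alpha_r=2^{1-r}$ if $2^{-r}\le\varepsilon/64$, and $\alpha_r=0$ otherwise.
> 2. *Sweep.* For $r=0,\dots,R$, let $W_r=4^r|S|$ and call $\mathrm{Prune}(S,2^{-r},\alpha_r,|S|,\theta W_r/B)$. End the sweep before call $r$ if $|S|=m$ or if $W_0+\dots+W_r>B$ (the *work limit*). Interrupt it rather than exceed $C_3B$ samples.
> 3. If $|S|\le(1+2\delta)m$, output a uniformly random $m$-subset of $S$.
> 4. *Finish.* Otherwise call $\mathrm{Prune}\big(S,\sqrt{Q/B},\varepsilon/2,Q,\min\{10^{-3},\theta m/Q\}\big)$, using at most $C_3B$ samples. Output $S$ if $|S|=m$, and otherwise end without output.

**Lemma 9.** *Run trials with parameters $\theta_1,\theta_2,\dots$ until one outputs. On every instance, the error probability is at most $2\delta+4\sum_j\theta_j$.*

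*Proof.* By Lemma 8(a) and the work limit, a sweep contains a harmful call with probability at most $2\theta$. The same bound holds for the finish. The tolerances before round $R$ sum to at most $\varepsilon/16$, so those of a whole trial sum to at most $\varepsilon$. Step 3 produces an output at most once, and then loses the top arm of $S$ with probability at most $2\delta$. ∎

**Lemma 10.** *Let $\mu$ be admissible, $B\ge C_2\Phi(\delta)(1+\log\frac\delta\theta)$ and $\lambda_\theta=\log(e+\frac1{\theta m})$. There is a power of two $Q$ with*
$$
\lambda_\theta\le Q\le\min\{B,\ 8C_0m^2\lambda_\theta\}
$$
*such that $\mathrm{Trial}(B,Q,\theta)$ outputs with probability at least $0.9$ on every ordering of $\mu$.*

*Proof.* Let $k$ attain $\Phi(\delta)$, and put $N=m+k\le2m$.

**The sweep.** We show that, with probability at least $0.97$, the sweep has no harmful call and leaves at most $m+2k$ arms. This is clear if $n=N$, so assume $n>N$.

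Put $\ell_i=\log\frac{e(i-m)}{k+1}\ge1$ for $i>N$. We have $B\ge C_2m\ell_i/g_i^2$ and $4^{-R}<4C_1m/B$. For large $C_2$, this gives $R\ge0$ and
$$
g_i\ge32\sqrt{\ell_i}\;2^{-R}\qquad(i>N).\tag{1}
$$

Ignore the sample limit for now. Let $Y_r=(|S|-N)^+$ at the start of round $r$, before the work limit is checked. Put $Y_r=0$ if the sweep has already ended or an earlier call was harmful.

*Rounds $r<R$.* Write $\gamma=2^{-r}$, and suppose that $Y_r>0$ and the call is good. Say an arm is *exposed* if it is not the witness and its signal is at least $\gamma$.

- If $\alpha_r>0$, every arm other than the witness is exposed.
- If $\alpha_r=0$, then $\varepsilon<64\gamma$ and the top mean in $S$ is still $\mu_1$. Every arm with $g_i\ge66\gamma$ is then exposed.

So at most $N+\#\{i>N:g_i<66\gamma\}$ arms are unexposed. Each exposed arm fails its test with probability at most $e^{-10}$. Allowing for calls that are not good, we get
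$$
\mathbb EY_{r+1}\le\#\{i>N:r\le r(i)+7\}+0.01\,\mathbb EY_r .
$$
Since $Y_0=n-N$ and $r(i)\ge-1$, induction gives
$$
\mathbb EY_r\le2\sum_{i>N}100^{-(r-r(i)-8)^+}\qquad(0\le r\le R).\tag{2}
$$

*The work limit.* Let $V_r=4^rY_r$. By (2), $\sum_r\mathbb EV_r\lesssim H$. The sum of $W_r$ over rounds with $Y_r>0$ therefore has expectation at most
$$
\tfrac83m4^R+O(H)\le0.01B.
$$
So the work limit ends the sweep at a round with $Y_r>0$ with probability at most $0.01$.

*The sample limit.* We have $V_r\le W_r$, and $W_r\le B$ for every executed call. By Lemma 8(b), the expected number of samples in rounds with $Y_r>0$, counted until $|S|=N$, is
$$
\lesssim B+\sum_r\mathbb E\Big[V_r\Big(\log\frac{B}{\theta V_r}\Big)^+\Big].
$$
Let $\omega$ be the smoothing of $(H_r/H)_r$. Since $\log x\le x$, the term inside the expectation is at most $V_r\log\frac1{\theta\omega_r}+B\omega_r$. For every $i>N$,
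$$
\log\frac1{\omega_r}\le\log\frac{3H}{H_{r(i)}}+|r-r(i)|.
$$
Together with (2), this bounds the expected number of samples by a constant times $B+\sum_rH_r\log\frac H{\theta H_r}\le2B$. For large $C_3$, the sample limit interrupts this part of the sweep with probability at most $0.01$.

*Round $R$.* Write $\gamma=2^{-R}$, and suppose that $Y_R>0$ and the call is good. List $S$ with the witness first and the other arms by decreasing mean. The arm in position $p$ has mean at most $\mu_p+\gamma/8$. Also $y\ge\mu_1-\varepsilon/16-\gamma/4$. By (1), for $p>N$ this arm has signal at least
$$
g_p/16-3\gamma/8\ \ge\ g_p/32\ \ge\ \gamma\sqrt{\ell_p}.
$$
By Lemma 7, the expected number of these arms whose first test rejects is at most $\sum_{p>N}e^{-10\ell_p}\le(k+1)/1000$. With probability at least $0.999$, at most $N+k$ arms remain.

A harmful call has probability at most $2\theta\le0.002$. All the exceptional probabilities sum to less than $0.03$, as claimed.

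**The finish.** If $k\le\delta m$, step 3 now outputs. In this case the tail is nonempty, so $B\ge2\lambda_\theta$ and a power of two in the required range exists.

Suppose $k>\delta m$ and the trial reaches step 4. Let $(a,b)$ attain $F_\delta(k)$, and put
$$
l=m-b+1,\qquad g=\mu_a-\mu_b+\varepsilon\le g_b,\qquad\lambda=\log\Big(e+\frac k{\theta m}\Big).
$$
For large $C_2$,
$$
2C_0\Big(\frac ma+\frac{km}l+k\lambda\Big)\le\frac{Bg^2}{50}.\tag{3}
$$
We choose $Q$ so that every arm of rank at least $b$ is likely to have signal at least $\gamma=\sqrt{Q/B}$. Recall that $|S|\le3m$.

*Case 1: $R<0$ or $g_a\le2^{-R}/8$.* By Lemma 8(a), each of the top $a$ arms is dropped in the sweep with probability at most $2\theta$. So at least half of them remain, except with probability $4\theta$.

Let $Q$ be the least power of two that is at least $C_0(m/a+km/l+k\lambda)$. The candidates include one of the top $a$ arms, except with probability $e^{-C_0/6}$. In a good call, arms of rank at least $b$ then have signal at least $g/2-\gamma/4$. This is at least $\gamma$ by (3).

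*Case 2: $R\ge0$ and $g_a>2^{-R}/8$.* Let $Q$ be the least power of two that is at least $C_0(m+km/l+k\lambda)$. Now every arm of $S$ is a candidate, and the top mean in $S$ is at least $\mu_1-\varepsilon/4$. By (3) and $g_a\le g_b$,
$$
\gamma^2\le\frac{2C_0}{C_1}4^{-R}+\frac{g^2}{50}\le\frac{g_b^2}{25}.
$$
In a good call, arms of rank at least $b$ have signal at least $g_b/4-\gamma/4\ge\gamma$.

In both cases $\gamma<1$, so $Q\le B$. The other bounds on $Q$ follow from $\lambda_\theta\le\lambda\le\lambda_\theta+\log m$.

Call the non-witness arms of rank at least $b$ *victims*. At least $l$ victims remain as long as $|S|>m$. We need at most $2k$ drops, so $4k$ tests on victims suffice except with probability $2e^{-10}$.

- If $4k\le l$, the $4k$-th victim in the random order has expected position at most $12km/l$.
- If $4k>l$, then $\lceil4k/l\rceil$ cycles suffice, and they contain at most $24km/l$ tests.

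Thus $Q$ tests contain enough tests on victims, except with probability $12/C_0$.

Finally, the parameter $\eta$ of the finish satisfies $\log\frac1\eta\le7+\lambda+Q/k$. By Lemma 8(b), the finish takes $O(Q/\gamma^2)=O(B)$ samples in expectation. It is interrupted with probability at most $0.01$ for large $C_3$. The exceptional probabilities of both phases sum to less than $0.1$. ∎

*Proof of the upper bound in Theorem 1.* For $j=1,2,\dots$, run a trial with $\theta_j=\delta2^{-j}$, $B_j=C_2(1+j)\Phi(\delta)$, and $Q$ from Lemma 10. The error probability is at most $6\delta$ on every instance. On $\mu$, the expected cost is $\lesssim\sum_j0.1^{j-1}B_j\lesssim\Phi(\delta)$.

To ensure termination on the other admissible instances, alternate pulls with the algorithm of Section 4.1 and return the first output. That algorithm errs with probability at most $9\delta$. Hence $L(16\delta)\lesssim\Phi(\delta)$. ∎

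### 3.2 Lower Bounds

Fix an $(\varepsilon,\delta)$-correct algorithm with $\delta\le\delta_0$, and a number $B>0$. We modify the algorithm in two ways. It first relabels the arms uniformly at random, and it halts without output rather than exceed $B$ pulls. A run without output drops no arm.

The modified algorithm is *symmetric*: permuting the instance permutes the law of the run. It is also *safe*: an arm that leads all others by more than $\varepsilon$ is dropped with probability at most $\delta$.

On any instance $\nu$, let $x_i$ be the probability that arm $i$ is dropped. Raise $\nu_i$ slightly above $\max\nu+\varepsilon$, apply Lemma 5, and take a limit. This gives
$$
(\max\nu+\varepsilon-\nu_i)^2\;\mathbb E_\nu T_i\ \ge\ 2x_i\log\frac{x_i}{e\delta}.\tag{4}
$$
Probabilities without a subscript refer to $\mu$.

#### 3.2.1 Gap Entropy: Warm-up

**Lemma 11.** *Let $D$ be the set of arms dropped with probability at least $1/8$. Suppose $|D\cap[i]|\ge(i-m)/3$ for every $i>m+k$. Then*
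$$
B\gtrsim\sum_rH_r\log\frac H{\delta H_r}\qquad\text{and}\qquad B\gtrsim\frac{i-m}{g_i^2}\quad(i>m+k).
$$

*Proof.* We may assume that the tail is nonempty. For $i\in D$, put $t_i=g_i^2\,\mathbb ET_i$. For small $\delta_0$, (4) gives $t_i\ge\frac18\log\frac1\delta\ge1$. This proves the second claim.

Apply (4) to the algorithm that halts rather than pull $i$ more than $g_i^{-2}$ times. For small $\delta_0$, it gives $\Pr[i\text{ dropped},\,T_i\le g_i^{-2}]\le1/32$. By Markov's inequality, for every $t\ge t_i$,
$$
\Pr\big[i\text{ dropped},\ g_i^{-2}<T_i\le32t\,g_i^{-2}\big]\ge\tfrac1{16}.\tag{5}
$$

Fix $t\ge1$. From each scale that contains an arm $i\in D$ with $t_i\le t$, choose one such arm. Let $o$ be the chosen arm with the largest gap. Let $\mu^\circ$ be $\mu$ with arm $o$ raised slightly above $\mu_1+\varepsilon$.

For a chosen arm $i$, swap the means of $i$ and $o$ in $\mu^\circ$. The resulting instance differs from $\mu$ by slightly more than $g_i$ at $i$ and, if $i\ne o$, by at most $g_o$ at $o$. The divergence in Lemma 5 is thus at most $2t$. So the event in (5) has probability at least $e^{-32t-1}/16$ on that instance. By symmetry,
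$$
\Pr\nolimits_{\mu^\circ}\big[o\text{ dropped},\ g_i^{-2}<T_o\le32t\,g_i^{-2}\big]\ge e^{-32t-1}/16 .
$$
These events all concern the same instance. Any value of $T_o$ lies in at most $\log_4(32t)+2\le5t$ of the intervals. Hence at most $80t\,e^{32t+1}\le e^{40t}$ arms were chosen.

Let $t(r)$ be the least $t_i$ among arms of $D$ of scale $r$. We have shown that the $j$-th smallest $t(r)$ is at least $(\log j)/40$. So the weights $\pi_r=\frac12e^{-80t(r)}$ sum to at most one.

Let $\omega$ be their smoothing and put $f(r)=4^r\log\frac1{\delta\omega_r}$. Then $f$ is increasing, and $\mathbb ET_i\gtrsim f(r(i))$ for $i\in D$. Map each tail arm $i$ to the $\lceil(i-m)/3\rceil$-th smallest element of $D$. This element is at most $i$, and the map is at most three-to-one. Therefore
$$
B\gtrsim\sum_{i>m+k}f(r(i))\gtrsim\sum_rH_r\log\frac1{\delta\omega_r}.
$$
Fact 1(a) completes the proof. ∎

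#### 3.2.2 The Cost of Locating the Tail

Call arms $1,\dots,m$ the *top arms*. In any output, the number of dropped top arms equals the number of retained non-top arms.

**Lemma 12.** *Let $0\le h\le m/100$ be an integer. Suppose that, with probability at least $0.94$, the algorithm outputs and drops at most $h$ top arms. Then*
$$
B\gtrsim\frac m{g_i^2}\log\frac{e(i-m)}{100h+1}\qquad\text{for every }i>m+100h.
$$

*Proof.* Let $\mathcal E$ be the event in the hypothesis. Put $s=i-m$, $\ell=\log\frac{es}{100h+1}$ and $\tau=\lfloor10^{-6}\ell/g_i^2\rfloor$. Fix a top arm $j$. Draw each arm's reward sequence in advance, and call its first $\tau$ entries its *head*.

Let $\mathcal G$ be the law of the head of $j$, conditioned on its sum being within $3\sqrt\tau$ of $\tau\mu_j$. This condition has probability at least $0.997$. On it, shifting the mean by at most $g_i$ multiplies the density by at least
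$$
\exp\big(-3g_i\sqrt\tau-g_i^2\tau/2\big)\ge e^{-0.004\ell}.
$$
So the head of each arm in $\{m+1,\dots,i\}$ has law at least $p\,\mathcal G$, where $p=0.99\big(\frac s{100h+1}\big)^{-0.01}$.

We may therefore generate the heads as follows. Each arm in $\{m+1,\dots,i\}$ is independently *disguised* with probability $p$, and $j$ is disguised with probability $0.99$. Disguised arms get independent heads from $\mathcal G$. The others get heads from their residual laws.

Let $K$ be the set of disguised arms other than $j$. We have $sp>4h$ and $1/p\le1+s/99$. Chebyshev's inequality gives
$$
\Pr[|K|\le2h]\le\frac{4(1-p)}{sp}\le\frac4{99}.
$$

Suppose $j$ is disguised and $|K|>2h$, and put $U=K\cup\{j\}$. Condition on the following:

- the set $U$, and the algorithm's randomness apart from the relabelling;
- the labels and reward sequences of arms outside $U$;
- the head attached to each remaining label;
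- the rewards after the head of each arm in $U$.

The bijection between the remaining labels and $U$ is still uniform, because these heads are identically distributed.

Say that one of these labels is *opened* when it is first pulled beyond its head or is dropped. Break ties by label, and open all leftover labels after the run. The next label to be opened is determined by the conditioning and the identities of the labels already opened. Hence the arms of $U$ are opened in uniformly random order.

With probability at least $1/2$, at least $|K|/2>h$ arms of $K$ come after $j$. If $j$ is not opened during a run that outputs, all these arms are retained, so $\mathcal E$ fails. Removing the conditioning,
$$
\Pr\big[\mathcal E\text{ and }(T_j>\tau\text{ or }j\text{ dropped})\big]\ge0.99\cdot\tfrac{95}{99}\cdot\tfrac12-0.06>0.41 .
$$
Sum over the top arms, and use $\sum_{j\le m}\Pr[\mathcal E,\ j\text{ dropped}]\le h\le0.01m$. We get $B\ge0.4m(\tau+1)$. ∎

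#### 3.2.3 The Cost of Dropping Top Arms

We need two tools for comparing instances. For $p\in\{1,2\}$ and real $\tau>0$, define
$$
\psi_p^\nu(i,\tau)=\mathbb E_\nu\big[\min\{1,T_i/\tau\}^p\big].
$$
The exponent $p=2$ will let us sum over many scales, by Fact 2, without losing a logarithm.

**Lemma 13.** *There are universal constants $c_0,c_1\in(0,1)$ for which the following hold on every instance $\nu$.*

*(Comparison.)*

*(a) If $\nu'$ differs from $\nu$ only at arm $i$, and $(\nu_i-\nu_i')^2\tau\le c_0$, then $\psi_p^{\nu'}(i,\tau)\le3\psi_p^\nu(i,\tau)$.*

*(b) If $(\nu_i-\nu_j)^2\tau\le c_0$, then $\psi_p^\nu(i,\tau)\le4\psi_p^\nu(j,\tau)$.*

*(c) If $(\max\nu+\varepsilon-\nu_i)^2\tau<c_0$, then $\Pr_\nu[i\text{ dropped}]\le2\delta+2\psi_2^\nu(i,\tau)$.*

*(Planting.)*

*(d) Let $I_1,I_2,\dots$ be disjoint nonempty sets of arms, and let $4u_j^2\tau_j\le c_0$. Independently for each $j$, raise the mean of a uniformly random arm of $I_j$ by $u_j$. This changes the law of the run by at most $0.01$ in total variation, provided that*
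$$
\Gamma:=\sum_j\frac1{|I_j|}\sum_{i\in I_j}\Big(\psi_2^\nu(i,\tau_j)+\frac{\psi_1^\nu(i,\tau_j)}{|I_j|}\Big)\le c_1 .
$$

*Proof.* Take $c_0=1/5000$. Suppose $\rho$ and $\rho'$ differ only on a set $I$ of one or two arms, and $(\rho_i-\rho'_i)^2\tau\le c_0$ on $I$. Observe the run until it ends or requests a pull that would bring an arm of $I$ above $\tau$ pulls. Let $Z_i=\min\{1,t_i/\tau\}$, where $t_i$ counts the pulls of $i$ so far, including that request. We claim that every $[0,1]$-valued function $Y$ of the observed run satisfies
$$
\mathbb E_\rho Y\le2\,\mathbb E_{\rho'}Y+\tfrac14\sum_{i\in I}\mathbb E_\rho Z_i^p.\tag{6}
$$

Under $\rho$, the log-likelihood ratio of $\rho$ to $\rho'$ is $W+V/2$. Here $W$ is a stopped martingale with conditionally Gaussian increments, and $V\le c_0\sum_{i\in I}Z_i$ is the sum of their variances. We can view $W$ as Brownian motion at the bounded stopping time $V$. Hence $\mathbb EW^2=\mathbb EV$ and $\mathbb EW^4\le36\,\mathbb EV^2$. The likelihood ratio exceeds $2$ only if $W>1/2$. This has probability at most $576\,\mathbb EV^p\le\frac14\sum_i\mathbb EZ_i^p$, which proves (6).

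(a) Apply (6) with $\rho=\nu'$, $\rho'=\nu$ and $Y=Z_i^p$.

(b) Assume $i\neq j$. Take $\rho=\nu$, obtain $\rho'$ by swapping $i$ and $j$, and let $Y=Z_i^p$. Symmetry and (6) give $\mathbb E_\nu Z_i^p\le3\,\mathbb E_\nu Z_j^p$. Now use $\min\{1,T_i/\tau\}^p\le Z_i^p+Z_j^p$ and $Z_j\le\min\{1,T_j/\tau\}$.

(c) Take $\rho=\nu$, and obtain $\rho'$ by raising $i$ slightly above $\max\nu+\varepsilon$. Let $Y$ indicate that $i$ is dropped with $T_i\le\tau$. Apply (6), safety, and $\Pr_\nu[T_i>\tau]\le\psi_2^\nu(i,\tau)$.

(d) Work under $\nu$. For $i\in I_j$, let $\Lambda_i$ be the likelihood ratio of mean $\nu_i+u_j$ to mean $\nu_i$ on the first $n_i=\min\{T_i,\lfloor\tau_j\rfloor\}$ rewards of $i$. Put
$$
A_j=\frac1{|I_j|}\sum_{i\in I_j}(\Lambda_i-1),\qquad E_j=\frac1{|I_j|}\sum_{i\in I_j}\Lambda_i\mathbf 1[T_i>\tau_j].
$$
The likelihood ratio $\Lambda$ of the planted mixture to $\nu$ is a product of averages over the sets $I_j$. Discarding the terms with $T_i>\tau_j$ shows that $\Lambda\ge\prod_j(1+A_j-E_j)$.

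The expectation of $\Lambda_i\mathbf 1[T_i>\tau_j]$ is the probability that $T_i>\tau_j$ when arm $i$ alone is raised by $u_j$. By (a), $\sum_j\mathbb EE_j\le3\Gamma$.

Next, let $\nu'$ be $\nu$ with arm $i$ raised by $2u_j$. Then $\Lambda_i^2$ equals $e^{u_j^2n_i}$ times the corresponding likelihood ratio for $\nu'$. By (a) again,
$$
\mathbb E(\Lambda_i-1)^2=\mathbb E_{\nu'}\big[e^{u_j^2n_i}-1\big]\le2u_j^2\,\mathbb E_{\nu'}n_i\le2\psi_1^\nu(i,\tau_j).
$$
The variables $\Lambda_i-1$ are terminal values of mean-zero martingales, no two of which move at the same pull. They are therefore uncorrelated, and
$$
\mathbb E\Big(\sum_jA_j\Big)^2=\sum_j\mathbb EA_j^2\le2\Gamma.
$$

Let $\xi=10^{-3}$. Except with probability $7\Gamma/\xi^2$, we have $|\sum_jA_j|\le\xi$, $\sum_jA_j^2\le\xi^2$ and $\sum_jE_j\le\xi$. On that event, $\log(1+x)\ge x-x^2$ gives $\log\Lambda\ge-3\xi$. The total variation distance is $\mathbb E(1-\Lambda)^+\le3\xi+7\Gamma/\xi^2$, which is at most $0.01$ for small $c_1$. ∎

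We now apply these tools. We first remove the witnesses that the algorithm cannot afford to find. We then show that the remaining instance contains a cheap pair $(a,b)$. Let $C_4=(100e)^2$.

**Lemma 14.** *Let $h\ge C_4\delta m$ be a positive integer. If the algorithm drops at least $h$ top arms with probability at least $0.05$, then $B\gtrsim F_\delta(h)$.*

*Proof.* Put $q=\lceil m/2\rceil$, $t=B/m$, and $u_j=\mu_j-\mu_q$ for $j\le q$. Let $\kappa=c_0c_1/(200t)$. Let $a$ be the least $j\le q$ with $ju_j^2\ge\kappa$, or $a=q$ if there is none.

Put $J=a-1$. Let $\nu$ be $\mu$ with the first $J$ means lowered to $\mu_q$, so that $\max\nu=\mu_a$.

**Step 1: on $\nu$, at least $h$ arms of $[m]$ are dropped with probability at least $0.03$.** We may assume $J\ge1$. Put $J_0=\lfloor J/3\rfloor$ and $\tau_j=c_0j/(4\kappa)$. Then $4u_j^2\tau_j\le c_0$ for $j\le J$. Let $\mu'$ be $\nu$ with the first $J_0$ means restored. We plant twice.

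- *From $\nu$ to $\mu'$.* For $j\le J_0$, take disjoint sets $I_j\subseteq[J]$ of size $\lceil\sqrt{J_0/j}\rceil$. Their sizes sum to at most $3J_0\le J$. Every outcome of the planting is a permutation of $\mu'$ within $[J]$. By symmetry, such a permutation does not change the probability of our event.
- *From $\mu'$ to $\mu$.* For $J_0<j\le J$, take $I_j=\{j\}$.

In both plantings, $\sum_j\frac1{j|I_j|}\le2$.

In either starting instance, arms $J_0+1,\dots,q$ have means in $[\mu_q,\mu_q+u_J]$. There are at least $m/3$ of them, so one of them, say $o$, has $\mathbb ET_o\le3t$ on that instance. Since $u_J^2\tau_j\le c_0$, Lemma 13(b) compares every arm of $I_j$ with $o$. By Fact 2,
$$
\Gamma\le4\sum_j\Big(\psi_2(o,\tau_j)+\frac{\psi_1(o,\tau_j)}{|I_j|}\Big)\le4\cdot\frac{4\kappa}{c_0}\cdot3t\cdot(2+2)\le c_1.
$$
Two applications of Lemma 13(d) prove the claim.

**Step 2: many dropped arms are far below $\mu_a+\varepsilon$.** Put
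$$
x_i=\Pr\nolimits_\nu[i\text{ dropped}],\qquad\gamma_i=\mu_a+\varepsilon-\nu_i,\qquad\lambda=\log\frac h{\delta m},\qquad\gamma_*^2=\frac{h\lambda}{100B}.
$$
Step 1 gives $\sum_{i\le m}x_i\ge0.03h$. Arms with $x_i<h/(100m)$ contribute at most $0.01h$ to this sum.

For the other arms, (4) and $\lambda\ge2\log(100e)$ give $\gamma_i^2\,\mathbb E_\nu T_i\ge x_i\lambda$. Those with $\gamma_i\le\gamma_*$ therefore contribute at most $\gamma_*^2B/\lambda=0.01h$. Hence the set $G=\{i\le m:\gamma_i>\gamma_*\}$ satisfies
$$
\sum_{i\in G}x_i\ge0.01h.\tag{7}
$$

**Step 3: a cheap pair exists.** Suppose first that $u_a+\varepsilon\ge\gamma_*/2$. Use the pair $(a,q)$ in $F_\delta(h)$. Since $m/(m-q+1)\le2$, its last two terms contribute at most $4h(2+\lambda)/\gamma_*^2\lesssim B$. If $au_a^2\ge\kappa$, its first term contributes at most $m/\kappa\lesssim B$. Otherwise $a=q$, and the first term contributes at most $8/\gamma_*^2\lesssim B$.

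Now suppose that $u_a+\varepsilon<\gamma_*/2$. Every $i\in G$ then has $i>q$ and
$$
d_i:=\mu_q-\mu_i>\gamma_i/2>\gamma_*/2.
$$
Choose $o\le q$ with $\mathbb E_\nu T_o\le2t$. Since $|\nu_o-\nu_i|\le\gamma_i<2d_i$, parts (b) and (c) of Lemma 13 give
$$
x_i\le2\delta+8\,\psi_2^\nu\big(o,\ c_0/(4d_i^2)\big)\qquad(i\in G).
$$
Let $b\in G$ maximize $(m-i+1)d_i^2$ over $i\in G$, and call the maximum $\kappa'$. Then $d_i^2\le\kappa'/(m-i+1)$ on $G$. By (7) and Fact 2,
$$
0.01h\le2\delta m+128\kappa't/c_0 .
$$
Since $2\delta m\le0.005h$, we obtain $\frac{hm}{(m-b+1)d_b^2}\lesssim B$. Also $(m/q+h\lambda)/d_b^2\lesssim B$, because $d_b>\gamma_*/2$. The pair $(q,b)$ thus shows that $F_\delta(h)\lesssim B$. ∎

#### 3.2.4 Proof of the Lower Bound of Theorem 1

Take any $B$ larger than $100$ times the original algorithm's expected cost on a random ordering of $\mu$. The modified algorithm outputs on $\mu$ with probability at least $0.99$.

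Let $h\in\{0,\dots,m\}$ be the largest integer such that at least $h$ top arms are dropped with probability at least $0.05$. Then, with probability at least $0.94$, the algorithm outputs and drops at most $h$ top arms. Put
$$
k=\min\{100h,\ m,\ n-m\},\qquad\delta'=100C_4\delta.
$$

If $h<C_4\delta m$, then $F_{\delta'}(k)=0$. Otherwise, Lemma 14 gives $F_{\delta'}(k)\le100F_\delta(h)\lesssim B$.

It remains to bound $\Psi_{\delta'}(k)\le\Psi_\delta(k)$, which is zero if $k=n-m$. For the other cases, note that if $s$ arms have drop probabilities summing to at least $0.49s$, then at least $s/3$ of them lie in the set $D$ of Lemma 11.

*Case $k=m<n-m$.* For $i>2m$, every output drops at least half of $[i]$. So the hypothesis of Lemma 11 holds. Its first conclusion bounds the first term of $\Psi_\delta(k)$. Its second conclusion bounds the second term, because $m\log\frac{e(i-m)}{m+1}\le i-m$.

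*Case $k=100h<\min\{m,n-m\}$.* For $i>m+k$, the drop probabilities of arms $m+1,\dots,i$ sum to at least $0.94(i-m-h)\ge0.49(i-m)$. Lemma 11 bounds the first term of $\Psi_\delta(k)$, and Lemma 12 bounds the second.

Hence $\Phi(\delta')\lesssim B$. Taking the infimum over $B$ and over algorithms completes the proof. ∎

*Proof of Corollary 2.* If $C\delta m<1$, then throughout the range of error probabilities from $\delta/16$ to $C\delta$, only $k=0$ makes $F$ vanish. Every term of $\Phi$ changes by at most a constant factor over this range. This proves the first claim.

For $m=1$, the second term of $\Psi_\delta(0)$ is at most $\max_i(i-1)g_i^{-2}\le H$. So $\Psi_\delta(0)$ has the claimed order. The only other choice is $k=1$, and $F_\delta(1)\ge g_2^{-2}\log\frac1\delta$. Apply Fact 1(a) with half of the weight on scale $r(2)$, and the other half distributed according to the tail $\{3,\dots,n\}$. This gives $\Psi_\delta(0)\lesssim\Psi_\delta(1)+F_\delta(1)$. ∎

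## 4 BAR Without Tuning

### 4.1 Upper Bound

*Proof of Theorem 3.* We use the notation of Section 3.1.3. In epoch $j=1,2,\dots$, put $B=2^j$ and $\theta=\delta/j^3$. Run $\mathrm{Trial}(B,Q,\theta)$ for every power of two $Q$ in the range given in Lemma 10, and stop at the first output.

Epoch $j$ has at most $j$ trials. By Lemma 9, the error probability is at most $2\delta+4\delta\sum_jj^{-2}\le9\delta$.

The endpoints of the range for $Q$ have ratio $O(m^2)$, so epoch $j$ uses $O(2^j\log(m+1))$ samples. There is an index $j_0$ with
$$
2^{j_0}\lesssim\Phi(\delta)\log\log(\Phi(\delta)+16)
$$
such that $2^j\ge C_2\Phi(\delta)(1+3\log j)$ for all $j\ge j_0$. By Lemma 10, each epoch from $j_0$ on outputs with probability at least $0.9$. The expected cost is therefore
$$
\lesssim\log(m+1)\sum_j2^j\,0.1^{(j-j_0)^+}\lesssim2^{j_0}\log(m+1).
$$
Replace $\delta$ by $\delta/16$ to obtain the theorem. ∎

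### 4.2 Lower Bound

*Proof of Theorem 4.* Consider the integers $s\ge0$ with $4^s\le\sqrt m$. Let $\mu^s$ have $4^s$ arms with distinct means in $[2^{-s-1},2^{-s}]$, and let all its other means be zero. Taking $k=1$, $a=4^s$ and $b=\lceil m/2\rceil$ shows that $\Phi(\delta/16)=O(m)$ on each $\mu^s$.

Suppose a correct algorithm has expected cost less than $B/100$ on a random ordering of every $\mu^s$. Modify it as in Section 3.2. It then outputs with probability at least $0.99$ on each $\mu^s$.

Let $\nu$ be the all-zero instance. By (4), each arm is dropped on $\nu$ with probability at most $e\delta$. So the algorithm outputs on $\nu$ with probability at most $e\delta n<0.06$. By symmetry, all $T_i$ have the same law under $\nu$, and $\mathbb E_\nu T_1\le B/m$.

Plant the positive means of $\mu^s$ into $\nu$, using $4^s$ disjoint sets of size $\lfloor m/4^s\rfloor\ge\sqrt m/2$ and $\tau=c_04^s/4$. The probability of output changes by more than $0.01$. Lemma 13(d) therefore implies
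$$
c_1<4^s\,\mathbb E_\nu\Big[\min\Big\{1,\frac{4T_1}{c_04^s}\Big\}^2\Big]+\frac{8\,\mathbb E_\nu T_1}{c_0\sqrt m}.
$$
Sum over the $\Theta(\log m)$ values of $s$ and use Fact 2. This gives $\log m\lesssim\mathbb E_\nu T_1\le B/m$. ∎

### 4.3 Difference between Identification and Retention

For BAI, changing each gap by a constant factor changes the complexity by a constant factor. This fails for BAR. Let $n=m+1$, $\varepsilon=0$ and $\delta=c/m$, and give the best arm mean $1$.

- If all other arms have mean $0$, Corollary 2 gives $L(\delta)=\Theta(n)$. The player has to find the only witness.
- If half of them have mean $1/2$ instead, then $L(\delta)=\Theta(1)$.

The gaps of these two instances agree within a factor of two.

The two problems also differ in the cost of adaptation. For BAI, one algorithm is optimal on all instances up to an additive two-arm term [YZZ26]. For BAR, the cheapest witness may be a rare arm with a large lead or a common arm with a small lead. Theorem 4 shows that a player who does not know which must pay for each scale separately.

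## 5 Conclusion and Future Work

We determined the sample complexity of every Gaussian instance of BAR, for all $m$ and $\varepsilon$, up to constant factors in the cost and the error probability. We also showed that the worst-case price of not knowing the instance is of order $\log m$, up to an iterated logarithm.

Three questions remain. First, Theorem 1 does not describe how $L(\delta)$ changes within a constant factor of the error level at which random dropping becomes possible. Second, the iterated logarithm in Theorem 3 is multiplicative, and it would be interesting to make it additive, as is known for exact BAI. Third, our proofs use the Gaussian likelihood ratio. A formula for Bernoulli arms with means near $0$ or $1$ would have to account for their variances.
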